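# Step sizes for sparse coding on arbitrarily fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dictionary finely samples a smooth $d$-parameter family of atoms, ISTA and FISTA slow down to the rates $t^{-2/(d+2)}$ and $t^{-4/(d+2)}$. We ask how much of this loss can be recovered by changing only the step sizes of ISTA. Under a standard non-degeneracy assumption, we give three answers, with constants independent of the grid. Oracle-ISTA converges at rate $1/t$ in every dimension, with an explicit constant. A single sequence of steps, shared by all inputs as in a Step-LISTA network, achieves $\log^2 t/t^2$, and $e^{-c\sqrt t}$ when the active atoms do not interact. Finally, for almost all amplitudes of the solution, there are input-dependent steps for which ISTA converges linearly, down to the discretization error.

## 1 Introduction

Sparse coding represents a signal $x$ with few columns of a dictionary $D$, usually by solving the Lasso
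$$\min_{z\in\mathbb R^m}\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1. \tag{1}$$
ISTA alternates a gradient step of size $1/L$ with a soft-thresholding, where $L$ is the top eigenvalue of $D^\top D$. Ablin et al. (2019) observed that sparse iterates allow larger steps. Their Oracle-ISTA (OISTA) replaces $L$ by the constant $L_S$ of the current support. Their Step-LISTA (SLISTA) network learns one step per layer. Their rates apply once the support is identified, and they propose convolutional dictionaries as future work.

Such dictionaries often sample a continuum of atoms, and the iterates then concentrate slowly around a few spikes. For smooth atoms, Chizat (2022a) proved the grid-independent rates $t^{-2/(d+2)}$ for ISTA and $t^{-4/(d+2)}$ with acceleration; see also Chambolle and Tovey (2022). Faster rates have come from changing the algorithm. Momentum with an entropic geometry gives $\log t/t^2$ (Chizat, 2022a). Under non-degeneracy, methods that insert or move atoms converge linearly (Flinth et al., 2021; Pieper and Walter, 2021; Chizat, 2022b).

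Another line of work accelerates gradient methods with occasional long steps. For proximal gradient, this yields the exponent $\log_2(1+\sqrt2)\approx1.27$ (Bok and Altschuler, 2025), with a constant that blows up as the grid is refined. Larger gains are known when the Hessian has separated scales (Oymak, 2021; Kelner et al., 2022), as in projective integration (Gear and Kevrekidis, 2003). We borrow this alternation of long and short steps. Here the separation of scales is created by the thresholding, and the main difficulty is to preserve it.

In Section 3, we show that the iterates of OISTA become self-similar long before the support is identified, and deduce its exact rate. Section 4 contains the main results, which use much longer steps. Theorem 4.1 builds a SLISTA network that beats FISTA in every dimension. Theorem 4.2 shows that step sizes alone can give linear convergence. Section 5 compares the rates.

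## 2 Notation and Framework

**Notation.** The atoms are the values of a $C^3$ map $\varphi$ from the torus $\mathbb T^d$ to the unit sphere of a Hilbert space. They are sampled on the regular grid of mesh $h$, so $m=h^{-d}$. Let $\tau$ be the uniform probability on the grid. We allow $h=0$, where $\tau$ is the Lebesgue measure. Norms of functions are $L^2(\tau)$ norms unless specified.

We encode $z$ by the density $f=mz$, and set $Df=\int\varphi f\,d\tau$ and $\eta_f(u)=\langle\varphi(u),x-Df\rangle$. With $\mathrm{ST}(a,r)=\mathrm{sign}(a)(|a|-r)_+$, Problem (1) and the ISTA step of size $\alpha/m$ become
$$F(f)=\tfrac12\|x-Df\|^2+\lambda\int|f|\,d\tau,\qquad \psi_\alpha(f)=\mathrm{ST}(f+\alpha\eta_f,\alpha\lambda).$$
We study $f_0=0$, $f_{t+1}=\psi_{\alpha_t}(f_t)$. This defines $f_t$ on the whole torus, and values off the grid have no influence. We write
$$S_t=\{f_t\ne0\},\qquad s_t=\sum_{k<t}\alpha_k,\qquad w(s)=s^{-1/(d+2)},\qquad w_t=w(s_t),\qquad p=\tfrac2{d+2}.$$
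The squared norm of $D$ on functions supported in $S$ is $L_S$, and $L=L_{\mathbb T^d}\le1$.

**Framework.** We use a quantitative form of the usual non-degeneracy condition (Duval and Peyré, 2015).

**Assumption 2.1.** Fix $b>0$. The input belongs to the set $\mathcal X_b$ of vectors $x=r^*+\sum_{i=1}^K\sigma_iM_i\varphi(u_i)$, with $\sigma_i=\pm1$, such that:

1. $\|x\|\le1/b$, $1\le K\le 1/b$, $M_i\in[b,1/b]$, and the $u_i$ are $b$-separated;
2. $G=(\sigma_i\sigma_j\langle\varphi(u_i),\varphi(u_j)\rangle)_{ij}\succeq b\,\mathrm{Id}$;
3. $\eta^*=\langle\varphi,r^*\rangle$ satisfies $\sigma_i\eta^*(u_i)=\lambda$ and $V^*:=\lambda-|\eta^*|\ge b\,\mathrm{dist}(\cdot,\{u_i\})^2$.

Let $F^*=\frac12\|r^*\|^2+\lambda\sum M_i$ and $e(f)=x-Df-r^*$. Expanding the square gives
$$E(f):=F(f)-F^*=\tfrac12\|e(f)\|^2+\int(\lambda|f|-\eta^*f)\,d\tau\ \ge\ \tfrac12\|e(f)\|^2+\int V^*|f|\,d\tau. \tag{2}$$
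Rounding the $u_i$ to the grid shows that $0\le\min F-F^*=O(h^2)$. Hence $E_t=E(f_t)$ bounds the suboptimality in (1), and equals it up to $O(h^2)$. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ and $\lesssim$ depend only on $\varphi,\lambda,b$.

Let $q_i(y)=\frac12y^\top\nabla^2V^*(u_i)y$, and define $a_i$ by $\int_{\mathbb R^d}(a_i-q_i)_+=M_i$. Let $A_i$ be the volume of the ellipsoid $\Omega_i=\{q_i<a_i\}$, and $\bar q_i$ the mean of $q_i$ on it. The volume of $\{q_i<a\}$ is proportional to $a^{d/2}$, so
$$M_i=pA_ia_i,\qquad \bar q_i=(1-p)a_i,$$
$$\mathcal E:=\sum_i\int q_i(a_i-q_i)_+=\frac d{d+4}\sum_iM_ia_i,\qquad \sum_i\int_{\Omega_i}(q_i-\bar q_i)^2=p\,\mathcal E. \tag{3}$$
Finally, $A=\mathrm{diag}(A_i)$ and $\Lambda$ is the top eigenvalue of $AG$.

## 3 Safe step sizes on fine grids

We call the steps *safe* if $1\le\alpha_t\le1/L_{S_t\cup S_{t+1}}$ for all $t$. ISTA takes $\alpha_t=1/L$. OISTA takes $1/L_{S_t}$ if this activates no new atom, and $1/L$ otherwise (with $L_\emptyset=L$). Both are safe. Limits in this section are taken as $t\to\infty$ with $h^2t\to0$, uniformly over $\mathcal X_b$ and over safe sequences.

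**Proposition 3.1 (Self-similar regime).** *For safe steps, $w_t\to0$, $h/w_t\to0$, and:*

1. *$w_t^d\sigma_if_t(u_i+w_ty)\to(a_i-q_i(y))_+$ locally uniformly in $y$;*
2. *$E_t\sim\mathcal Ew_t^2$ and $L_{S_t}\sim\Lambda w_t^d$;*
3. *eventually, $\psi_\alpha(f_t)$ vanishes outside $S_t$ for every $\alpha>0$.*

*Sketch of proof (full proof in Appendix A.2).* We compare $f_t$ in $L^2$ with a family of shrinking parabolic caps. This gives the profile and the exact loss. The decay of the loss then determines the gradient on the support, which forces $|\eta_{f_t}|\le\lambda$ outside it.

**Theorem 3.2 (Exact rates).** *ISTA satisfies $E_t\sim\mathcal E(L/t)^{2/(d+2)}$, and OISTA satisfies*
$$E_t\sim\frac{(d+2)\Lambda\mathcal E}{2t}.$$
*Every safe sequence satisfies $\liminf tE_t\ge(d+2)\Lambda\mathcal E/2$.*

*Proof.* For ISTA, $s_t=t/L$. For safe steps, $\alpha_t\le1/L_{S_t}\sim s_t^{1-p}/\Lambda$, so $s_{t+1}^p-s_t^p\le p/\Lambda+o(1)$. By item 3, equality holds for OISTA. Summing and using $E_t\sim\mathcal Es_t^{-p}$ concludes. ∎

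**Example.** Suppose that $\varphi$ is an immersion and that no two atoms are collinear. Take $x=\varphi(u_1)$ and $\lambda<1$. Then $K=1$, $M_1=1-\lambda$, and OISTA satisfies
$$E_t\sim\frac{d(d+2)^2}{4(d+4)}\,\frac{(1-\lambda)^2}{t}.$$
This constant does not depend on the dictionary.

For comparison, the known bound for FISTA is tight on every input of $\mathcal X_b$ (proof in Appendix A.3).

**Proposition 3.3.** *For $C\le t\le c\,h^{-(d+2)/2}$, FISTA with step $1/L$ satisfies $\min_{k\le t}E_k\ge c\,t^{-4/(d+2)}$.*

## 4 Learning longer steps

On a support of width $w$, the operator $D^*D$ has $K$ eigenvalues of order $w^d$, which govern the masses of the caps. The others are $O(w^{d+2})$. A step $\varepsilon s_t$ therefore shrinks the caps efficiently, but it exceeds the safe size by a factor of order $\varepsilon/w^2$ and perturbs the masses. This may activate new atoms and destroy the separation of scales. We give two ways to prevent this.

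**Steps shared by all inputs.** When the masses are at equilibrium, a long step can only *add* mass to leading order, by an amount $O(\varepsilon^2)$. Excess mass activates no atom near its own cap. It can do so near another cap only through the interaction
$$\kappa(x)=\max_{i\ne j}\ \big(|\langle\varphi(u_i),\varphi(u_j)\rangle|+|\langle\nabla\varphi(u_i),\varphi(u_j)\rangle|\big)\ \le\ \kappa_{\max}:=1+\sup\|\nabla\varphi\|.$$
We set $\kappa(x)=0$ if $K=1$. It also vanishes for a convolutional dictionary whose active atoms have disjoint supports.

Given $\kappa\in[0,\kappa_{\max}]$, our network starts with $T_0$ steps $\alpha_t=1$ and then runs cycles. A cycle starting at width $w$ sets
$$J=\lceil J_0\log(1/w)\rceil,\qquad \varepsilon=\frac{\chi w}{w+\sqrt\kappa}.$$
It takes $J$ short steps $\alpha_t=\gamma s_tw_t^2$, one long step $\alpha_t=\varepsilon s_t$, and $J$ more short steps. These steps depend neither on $x$ nor on $h$.

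**Theorem 4.1 (Rate of SLISTA).** *There are constants $\gamma,J_0,\chi,T_0,C$ such that, for every $\delta\in(0,\frac12]$, this network has a depth*
$$T\le C\log\frac1\delta\left(\log\frac1\delta+\sqrt{\frac\kappa\delta}\right)$$
*at which $E_T\le\delta$ for all $x\in\mathcal X_b$ with $\kappa(x)\le\kappa$, and all grids with $C(h^2+\sqrt\kappa\,h)\le\delta$.*

*Sketch of proof (full proof in Appendix B.2).* The short steps restore the equilibrium of the masses geometrically. The condition $\kappa\varepsilon^2\le\chi^2w^2$ keeps the supports nested. A whole cycle then acts as one stable proximal step, so the caps keep their shape.

In particular, for any distribution on these inputs, the best SLISTA network of depth $T$ has excess loss at most $\delta$. When $\kappa=0$, $O(\log^2m)$ layers reach accuracy $O(h^2)$. By Proposition 3.3, FISTA needs at least of order $m^{1/2+1/d}$ iterations.

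**Steps adapted to the input.** We can instead steer the masses *before* each long step, so that it leaves them almost unchanged. This requires the rank condition
$$\det\big[M,\ AGM,\ \dots,\ (AG)^{K-1}M\big]\ne0,\qquad M=(M_i)_i. \tag{4}$$

**Theorem 4.2 (Linear convergence).** *Let $x\in\mathcal X_b$ satisfy (4). There are $C,c>0$, which may depend on $x$ but not on $h$, such that on every grid some sequence of positive steps gives*
$$E_t\le C\,(e^{-ct}+h^2)\qquad\text{for all }t.$$

*Sketch of proof (full proof in Appendix B.3).* The $K$ short steps given by the inverse eigenvalues of $AG$ cancel the deviation from equilibrium, as in the classical finite termination of gradient descent. Perturbing them produces any small deviation, as in bilinear control (Tie and Cai, 2011). Brouwer's theorem provides the perturbation for which the next long step restores the initial deviation. Each such cycle multiplies $s_t$ by a fixed factor.

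**Lemma 4.3 (Genericity).** *For fixed $r^*$, $u_i$ and $\sigma_i$, Condition (4) holds for almost every $M\in(0,\infty)^K$.*

*Proof.* Since $a_i\propto M_i^p$ and $A_i\propto M_i^{1-p}$, the determinant is analytic in $M$. It suffices to find one point where it is nonzero. The matrix $AG$ is self-adjoint for $\langle\cdot,A^{-1}\cdot\rangle$, and $A^{-1}M=pa$. So (4) means that its eigenvalues are simple and that $y\cdot a\ne0$ for each eigenvector $y$. This holds for $K=1$.

For the induction, let primes denote the first $K-1$ coordinates, and let $g=(G_{iK})_{i<K}$. Choose $M'$ satisfying (4) and, if $g\neq0$, such that $a'\cdot G'^{-1}g\ne0$. As $M_K\to0$, $AG$ tends to a matrix with simple eigenvalues. Its eigenvectors are $(y',0)$, with $y'$ an eigenvector of $A'G'$, and $(-G'^{-1}g,1)$. All products $y\cdot a$ have nonzero limits, except the last one when $g=0$. In that case it equals $a_K>0$. ∎

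## 5 Comparison of the rates

The table lists the rates for $h=0$.

| Method | Rate | Reference |
|---|---|---|
| ISTA | $\Theta(t^{-2/(d+2)})$ | Chizat (2022a); Theorem 3.2 |
| FISTA | $\Theta(t^{-4/(d+2)})$ | Chizat (2022a); Proposition 3.3 |
| Accelerated entropic method | $O(\log t/t^2)$ | Chizat (2022a) |
| OISTA | $\Theta(1/t)$ | Theorem 3.2 |
| SLISTA | $O(\log^2t/t^2)$ | Theorem 4.1 |
| SLISTA, $\kappa=0$ | $O(e^{-c\sqrt t})$ | Theorem 4.1 |
| Input-dependent steps | $O(e^{-ct})$ | Theorem 4.2 |

The earlier upper bounds do not need Assumption 2.1. For interacting atoms, our bound for shared steps is one logarithm above the entropic one, and it requires $h\lesssim\delta$. Theorem 4.2 is an existence result, since its steps are defined using the solution. We count iterations, each of which still costs a pass over the grid. We report no numerical experiments.

## 6 Conclusion

For non-degenerate inputs, the dependence of ISTA's exponent on the dimension is due to its constant step. Safe steps remove it, and among them OISTA is asymptotically optimal, including the constant. Longer steps give superpolynomial and even linear rates, without momentum or moving atoms. We do not know whether shared steps can beat $t^{-2}$ when the atoms interact strongly.

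## A Proofs of Section 3's results

### A.1 Preliminaries

Fix disjoint balls $U_i$ around the $u_i$, of small constant radius, on which $\sigma_i\eta^*\ge\lambda/2$ and $\nabla^2V^*\succeq(1-\frac1{4d+4})\nabla^2V^*(u_i)$. Given $f$, write $e=e(f)$ and $M_i(f)=\sigma_i\int_{U_i}f\,d\tau$. On $U_i$, define
$$V=\lambda-\sigma_i\eta_f=V^*-\sigma_i\langle\varphi,e\rangle.$$
We have $e=\sum_i\sigma_i(M_i-M_i(f))\varphi(u_i)+O(\int\sqrt{V^*}|f|\,d\tau)$. If $E(f)\lesssim1$, then (2), Cauchy–Schwarz and $G\succeq b\,\mathrm{Id}$ give
$$|M_i(f)-M_i|\lesssim\sqrt{E(f)}. \tag{5}$$

At scale $w$, we use the coordinates $u=u_i+wy$ and set $\hat\tau=w^{-d}\tau$, $\hat V=V/w^2$, $v_i=V(u_i)/w^2$ and $\ell_i=\nabla V(u_i)/w$. For bounded $y$,
$$\hat V=v_i+\ell_i\cdot y+q_i(y)+O(\|e\|+w). \tag{6}$$
Let $\Omega_i'=\{q_i\le\frac{d+1}{d+2}a_i\}$, a compact subset of $\Omega_i$.

**Lemma A.1 (No new atoms).** *There is $\delta_0\in(0,1)$ with the following property. Suppose $\|e\|\le\delta_0$, $|\ell_i|\le\delta_0$ and $v_i\ge-\bar q_i-\delta_0$ for all $i$. Then $|\eta_f|\le\lambda-\delta_0$ outside $\bigcup U_i$, $\sigma_i\eta_f>0$ on $U_i$, and $V>0$ on $U_i\setminus(u_i+w\Omega_i')$.*

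*Proof.* The first two claims follow from $|\eta_f-\eta^*|\le\|e\|$. On $U_i$, Taylor's formula gives
$$\hat V\ge-\bar q_i-\delta_0(1+|y|)+\big(1-\tfrac1{4d+4}-C\delta_0\big)q_i(y).$$
Since $(1-\frac1{4d+4})\frac{d+1}{d+2}a_i=\bar q_i+\frac{3a_i}{4(d+2)}$, this is positive outside $\Omega_i'$ for small $\delta_0$. ∎

**A reference path.** Comparing with a time-dependent point is an idea of Jacobs et al. (2019), also used by Chizat (2022a) and Chambolle and Tovey (2022). We choose a path that is itself nearly a trajectory.

For $s\ge1$, $w=w(s)$ and $h\le cw$, let $g_s=\sigma_i(\theta_i(s)-sV^*)_+$ on $U_i$ and $g_s=0$ elsewhere. Here $\theta_i(s)$ is fixed by $M_i(g_s)=M_i$. Then $\theta_i(s)$ is nondecreasing and $\theta_i(s)/s$ is nonincreasing. Integrating over a ball of radius of order $w$ gives $\theta_i(s)\lesssim w^{-d}$. Hence
$$\{g_s\neq0\}\subset\{V^*\le Cw^2\},\qquad\|g_s\|^2\lesssim w^{-d},\qquad E(g_s)\lesssim w^2.$$
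As $w\to0$ and $h/w\to0$, convergence of Riemann sums gives $w^d\theta_i(s)\to a_i$. The rescaled caps thus tend to the even functions $(a_i-q_i)_+$. Expanding $\varphi$ to first order,
$$e(g_s)=o(w),\qquad E(g_s)\sim\int V^*|g_s|\,d\tau\sim\mathcal Ew^2. \tag{7}$$

**Lemma A.2 (Comparison).** *Let $s'=s+\alpha\le2s$ and $f'=\mathrm{ST}(f+\alpha\langle\varphi,r^*+\bar e\rangle,\alpha\lambda)$, where $\|\bar e\|\lesssim w$ and $E(f')\lesssim w^2$. Put $z=f-g_s$ and $z'=f'-g_{s'}$. Then $\|g_{s'}-g_s\|\lesssim\alpha w^{2+d/2}$ and, as $w,h/w\to0$,*
$$\|z'\|^2-\|z\|^2+\|z'-z\|^2\le-2\alpha\langle e(f'),\bar e\rangle+\alpha\,o(w^2).$$

*Proof.* Let $\beta_i=(\theta_i(s')-\theta_i(s))/\alpha$. Then $0\le\beta_i\le\theta_i(s)/s\lesssim w^2$. In particular, $V^*\ge\beta_i$ wherever $g_s$ vanishes in $U_i$. It follows that
$$g_{s'}=\mathrm{ST}\Big(g_s+\alpha\eta^*+\alpha\sum_i\sigma_i\beta_i1_{U_i},\ \alpha\lambda\Big),$$
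and the first claim follows. Since ST is firmly nonexpansive,
$$\|z'\|^2\le\langle z',z\rangle+\alpha\langle e(g_{s'})-e(f'),\bar e\rangle-\alpha\sum_i\beta_i(M_i(f')-M_i).$$
We conclude with (5) and (7). ∎

**Parabolic states.** We call $f$ *$\iota$-parabolic at time $s$* if it vanishes outside $\bigcup U_i$ and, with $w=w(s)$,
$$\sigma_if=(Q_i-sV^*)_+\ \text{on }U_i,\qquad\mathrm{Lip}(Q_i)\le\iota sw,\qquad|M_i(f)-M_i|\le\iota,\qquad w+h/w\le\iota.$$
Let $\hat f_i(y)=w^d|f(u_i+wy)|$, restricted to $U_i$, and $\hat S_i=\{\hat f_i>0\}$. Let $\mu_i$ be the $\hat\tau$-mean of $\hat V$ on $\hat S_i$. The vector $\mu$ measures the deviation of the masses from equilibrium. Below, $\kappa$ is any number in $[\kappa(x),\kappa_{\max}]$.

**Lemma A.3.** *If $f$ is $\iota$-parabolic and $\iota$ is small enough, then:*

- *(a) $(1-C\iota)\Omega_i\subset\hat S_i\subset(1+C\iota)\Omega_i$.*
- *(b) For $0<\zeta\le c$, $\ \hat\tau\{0<\hat f_i\le\zeta\}=\big(\frac{dA_i}{2a_i}+O(\iota+\zeta)\big)\zeta+O(h/w)$.*
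- *(c) $e=\sum_j\sigma_j(M_j-M_j(f))\varphi(u_j)+O(\iota w)$. Moreover, $1+|v|\asymp1+|\mu|$ and*
$$\|e\|+|M(f)-M|\lesssim w^2|\mu|+\iota w,\qquad|\ell_i|\lesssim\kappa w|\mu|+\iota.$$
- *(d) If $\kappa w|\mu|\le\iota$, then $\hat V=\mu_i+q_i-\bar q_i+O(\iota)$ on $\hat S_i$.*

*Proof.* We have $\hat f_i=(P_i)_+$, where $P_i=\hat a_i-V^*/w^2+O(\iota|y|)$ and $\hat a_i=w^dQ_i(u_i)$. Also $V^*/w^2\ge b|y|^2$. The mass increases with $\hat a_i$, so the mass condition forces $\hat a_i=a_i+O(\iota)$. Thus $\hat S_i$ lies in a fixed ball. On this ball, $P_i-(a_i-q_i)$ has supremum and Lipschitz constant $O(\iota)$. This gives (a).

Near $\partial\Omega_i$, the radial derivative of $P_i$ is that of $-q_i$ up to $O(\iota)$. In polar coordinates, the volume of $\{\zeta_1<P_i\le\zeta_2\}$ is therefore $\big(\frac{dA_i}{2a_i}+O(\iota+|\zeta_1|+|\zeta_2|)\big)(\zeta_2-\zeta_1)$. As $P_i$ varies by $O(h/w)$ on a grid cell, (b) follows.

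The first moment of $\hat f_j$ is $O(\iota)$, which gives the formula for $e$. Pair it with $\varphi(u_i)$ and $\nabla\varphi(u_i)$, and use $\langle\nabla\varphi,\varphi\rangle=0$:
$$w^2v=G(M(f)-M)+O(\iota w),\qquad w|\ell_i|\lesssim\kappa|M(f)-M|+\iota w. \tag{8}$$
By (6), $\mu_i=v_i+O(\kappa w|v|+1)$, and the rest of (c) follows. For (d), note that $\|e\|+|\ell_i|\lesssim\iota$ and average (6) over $\hat S_i$. ∎

### A.2 Proof of Proposition 3.1

We also prove that $f_t$ is $o(1)$-parabolic at time $s_t$, with $\mu=o(1)$. Write $\Delta_t=f_{t+1}-f_t$ and $e_t=e(f_t)$.

**Step 1: a priori bounds.** A safe step satisfies $\alpha_t\|D\Delta_t\|^2\le\|\Delta_t\|^2$. By Beck and Teboulle (2009, Lemma 2.3), for every $g$,
$$2\alpha_t(F(f_{t+1})-F(g))\le\|f_t-g\|^2-\|f_{t+1}-g\|^2.$$
So $\|\Delta_t\|^2\le2\alpha_t(E_t-E_{t+1})$, and for $k<t$,
$$2(s_t-s_k)(E_t-E(g))+\|f_t-g\|^2\le\|f_k-g\|^2. \tag{9}$$
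Taking $k=0$ and $g=g_{s_t}$ gives $E_t\lesssim w_t^2$ and $\|f_t\|^2\lesssim w_t^{-d}$, as long as $h\le cw_t$.

Since $\sum_iM_i\sigma_i\langle\varphi(u_i),x\rangle=\lambda\sum_i M_i+M^\top GM$, we have $|\langle\varphi,x\rangle|\ge\lambda+c$ on a ball of radius $c$. Hence $\alpha_0\le1/L_{S_1}\lesssim1$ and $F(f_1)\le F(0)-c$. By monotonicity of $F$, $\|Df_t\|\ge c$ for all $t\ge1$. Thus
$$\alpha_t\le\|f_t\|^2/\|Df_t\|^2\lesssim w_t^{-d}=s_t^{1-p}.$$
By induction, $w_t^{-2}=s_t^p\lesssim t$ while $h^2t\le c$. Together with $s_t\ge t$, this gives $w_t\to0$, $h/w_t\to0$ and $s_{t+1}/s_t\to1$.

**Step 2: the profile.** Apply Lemma A.2 with $\bar e=e_t$ and $z_t=f_t-g_{s_t}$. Safety gives $-2\alpha_t\langle e_{t+1},e_t\rangle\le\|\Delta_t\|^2-\alpha_t\|e_t\|^2$. Since $\|\Delta_t\|\lesssim w_t^{1-d/2}$, we also have $\|z_{t+1}-z_t\|^2\ge\|\Delta_t\|^2-C\alpha_tw_t^3$. Therefore
$$\|z_{t+1}\|^2-\|z_t\|^2+\alpha_t\|e_t\|^2\le\alpha_t\,o(w_t^2).$$
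We sum, using $\sum_{1\le k<t}\alpha_kw_k^2\lesssim s_tw_t^2=w_t^{-d}\to\infty$, and then apply Cauchy–Schwarz:
$$\|z_t\|^2+\sum_{k<t}\alpha_k\|e_k\|^2=o(w_t^{-d}),\qquad\sum_{k<t}\alpha_k\|e_k\|=o(s_tw_t). \tag{10}$$
On $B(u_i,Rw_t)$, we have $\mathrm{Lip}(f_t)\le\sum_{k<t}\alpha_k\mathrm{Lip}(\eta_{f_k})\lesssim(R+1)s_tw_t$. The rescaled iterates are thus equi-Lipschitz on bounded sets, and (10) yields item 1.

**Step 3: the loss.** Restricting the integral in (2) to the support of $g_{s_t}$ gives
$$E_t\ge\int V^*|g_{s_t}|\,d\tau-Cw_t^{2+d/2}\|z_t\|=(\mathcal E-o(1))w_t^2.$$
Conversely, fix a small $\delta>0$ and choose $k$ with $s_k/s_t\to1-\delta$. Then (9) with $g=g_{s_k}$ gives $E_t\le(\mathcal E(1-\delta)^{-p}+o(1))w_t^2$. Hence $E_t\sim\mathcal Ew_t^2$.

**Step 4: equilibrium.** Let $\Gamma_t=\|(\eta_{f_t}-\lambda\,\mathrm{sign}f_t)1_{S_t}\|$. Let $B$ be the compression of $\alpha_tD^*D$ to $S_t\cup S_{t+1}$, so that $0\preceq B\preceq\mathrm{Id}$. On $S_{t+1}$, we have $\alpha_t(\eta_{f_{t+1}}-\lambda\,\mathrm{sign}f_{t+1})=(\mathrm{Id}-B)\Delta_t$. Hence
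$$\alpha_t\Gamma_{t+1}^2\le\|\Delta_t\|^2/\alpha_t-\|D\Delta_t\|^2\le E_t-E_{t+1}. \tag{11}$$
The last inequality holds because $\eta_{f_t}-\Delta_t/\alpha_t$ is a subgradient of the penalty at $f_{t+1}$. If item 3 holds at time $t$, then $\|\Delta_t\|\le\alpha_t\Gamma_t$, and so $\Gamma_{t+1}\le\Gamma_t$.

Suppose that $\Gamma_t^2\lesssim w_t^{d+4}$. The $\ell_i$ are bounded, since $\|e_t\|\lesssim w_t$. By item 1 and (6), so are the $v_i$. Integrating the square of (6) over $\Omega_i$ and using (3),
$$w_t^{-d-4}\Gamma_t^2\ge p\,\mathcal E+c\sum_i\big(|v_i+\bar q_i|^2+|\ell_i|^2\big)-o(1). \tag{12}$$
By Lemma A.1 and item 1, item 3 therefore holds at every large time where $\Gamma_t^2\le(p\,\mathcal E+c')w_t^{d+4}$, for a small constant $c'$.

Take $k$ as in Step 3 and sum (11) from $k$ to $t-1$. Some $j\in(k,t]$ satisfies $\Gamma_j^2\le(p\,\mathcal E+C\delta)w_t^{d+4}$. Since $w$ decreases with time, item 3 holds at time $j$, so $\Gamma_{j+1}\le\Gamma_j$. By induction, the bound and item 3 propagate up to time $t$. As $\delta$ is arbitrary, (12) gives $v_i\to-\bar q_i$ and $\ell_i\to0$.

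**Step 5: the support.** From some fixed time $t_1$ on, the conclusions of Lemma A.1 hold, and $V>0$ at every point of $U_i$ where $\sigma_if_t\le0$. Values outside $\bigcup U_i$, and values of the wrong sign, then shrink by at least $c\alpha_t$ per step until they vanish. They are all zero after a bounded time. Zero values stay zero. So for large $t$, on $U_i$,
$$\sigma_if_t=(Q_i-s_tV^*)_+,\qquad Q_i=\sigma_if_{t_1}+s_{t_1}V^*+\sigma_i\sum_{k=t_1}^{t-1}\alpha_k\langle\varphi,e_k\rangle.$$
By (5) and (10), $f_t$ is $o(1)$-parabolic. Lemma A.3 gives $\mu=o(1)$ and $\tau(S_t\cap U_i)\sim A_iw_t^d$. On functions supported in $S_t$, the operator $D$ differs from $f\mapsto\sum_i\varphi(u_i)\int_{U_i}f\,d\tau$ by $O(w_t^{1+d/2})$ in norm. Hence $L_{S_t}\sim\Lambda w_t^d$. ∎

### A.3 Proof of Proposition 3.3

Let $\vartheta_k\asymp k$ be the momentum parameters of FISTA, and let $\tilde f_k=\vartheta_kf_k-(\vartheta_k-1)f_{k-1}$. The standard estimate holds for every comparison point $g$ (Chambolle and Tovey, 2022, Theorem 1):
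$$\tfrac2L\vartheta_k^2(F(f_k)-F(g))+\|\tilde f_k-g\|^2\le\|g\|^2.$$
Take $g=g_{t^2}$ and $w=w(t^2)$. Each $f_k$ is a convex combination of the $\tilde f_j$ with $j\le k$, and $L\ge c$. So $\|f_k\|^2\lesssim w^{-d}$ for $k\le t$.

If $E_k\le w^2$, then $\int|f_k|\,d\tau\ge b/2$ by (5). By Cauchy–Schwarz, at most $b/4$ of this mass lies within $c'w$ of the spikes, for a small constant $c'$. Then (2) gives $E_k\gtrsim w^2$. ∎

## B Proofs of Section 4's results

### B.1 Single steps and blocks of steps

**Lemma B.1 (One step).** *Let $f$ be $\iota$-parabolic at time $s$, with $\iota$ small enough. Let $f'=\psi_{\xi s}(f)$, and assume*
$$\kappa w|\mu|\le\iota,\qquad\min_i\mu_i\ge-\delta_0/2,\qquad\xi(1+|\mu|)\le2\iota. \tag{H}$$
*Then $f'$ is $O(\iota)$-parabolic at time $(1+\xi)s$, with $Q_i'=Q_i+\xi s\,\sigma_i\langle\varphi,e\rangle$, and $\int|f'-f|\,d\tau\lesssim\xi(1+|\mu|)$. With $n_j=\int_{\hat S_j}(\xi\hat V-\hat f_j)_+d\hat\tau$,*
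$$M_j(f')-M_j(f)=n_j-\xi\,\hat\tau(\hat S_j)\mu_j, \tag{13}$$
$$(1+\xi)^{-p}\mu'=\mu+w^{-2}G\big(M(f')-M(f)\big)+O\Big(\xi(1+|\mu|)\big(1+\tfrac{\iota\kappa}w\big)+\tfrac hw\Big). \tag{14}$$
*For a short step, $\xi=\gamma w^2$ with $\gamma\asymp1$, and with $\nu=w(w+\iota\kappa)$,*
$$\mu_i'=\mu_i-\gamma\sum_jG_{ij}(A_j+O(\iota))\mu_j+O\big(\nu(1+|\mu|)+h/w\big). \tag{15}$$
*For any step with $|\mu|\le1$,*
$$n_j=\big(\tfrac{dp}4M_j+O(\iota+|\mu|)\big)\xi^2+O(\xi h/w). \tag{16}$$

*Proof.* By Lemma A.3, Lemma A.1 applies and $\Omega_i'\subset\hat S_i$. So $f'$ vanishes where $f$ does, and $\sigma_if'=(Q_i-sV^*-\xi sV)_+$ on $U_i$. In rescaled units, $|f|$ changes on $\hat S_j$ by
$$\hat\Delta_j=-\xi\hat V+(\xi\hat V-\hat f_j)_+.$$
This gives $Q_i'$, the $L^1$ bound and (13). By Lemma A.3(c), $\mathrm{Lip}(Q_i'-Q_i)\lesssim\xi s\|e\|\lesssim\iota^2sw$. So $f'$ is $O(\iota)$-parabolic.

Let $Z_j$ be the part of $\hat S_j$ that is set to zero. By Lemma A.3(b) and (d),
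$$\hat\tau(Z_j)\lesssim\xi(1+|\mu_j|)+h/w\lesssim\iota,\qquad n_j\lesssim\xi(1+|\mu_j|)\hat\tau(Z_j). \tag{17}$$
The oscillation of $\hat V$ on $\hat S_i$ is bounded, so its mean on $\hat S_i\setminus Z_i$ is $\mu_i+O(\hat\tau(Z_i))$. The change of $V$ at $u_i+wy$ is
$$\sum_j\int\sigma_i\sigma_j\langle\varphi(u_i+wy),\varphi(u_j+wy')\rangle\,\hat\Delta_j(y')\,d\hat\tau(y').$$
The kernel equals $G_{ij}$, plus a linear form in $(y,y')$ with coefficients $O(\kappa w)$, plus $O(w^2)$. The linear form vanishes for $i=j$, because $\|\varphi\|=1$. By Lemma A.3(a), (d) and (17), the mean of $y$ on $\hat S_i\setminus Z_i$ is $O(\iota)$, and the first moment of $\hat\Delta_j$ is $O(\iota\xi(1+|\mu|))$. Averaging over $\hat S_i\setminus Z_i$ and dividing by $w^2$ gives (14). The factor $(1+\xi)^{-p}$ accounts for the new scale.

For a short step, (17) gives $w^{-2}n_j\lesssim\iota|\mu_j|+w^2+h/w$, whence (15).

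If $|\mu|\le1$, the integrand of $n_j$ vanishes unless $\hat f_j\lesssim\xi$. There, $\hat V=pa_j+O(\iota+|\mu|)$. Integrating Lemma A.3(b) from $\zeta=0$ to $\xi(pa_j+O(\iota+|\mu|))$ gives (16), since $\frac{dA_j}{4a_j}(pa_j)^2=\frac{dp}4M_j$. ∎

The next lemma shows that errors in the shape do not accumulate. From now on, $o(\cdot)$ refers to $T_0\to\infty$ with $h^2T_0\to0$ and $h/w\to0$ over the steps considered.

**Lemma B.2 (No drift).** *There is $\varepsilon_0>0$ with the following property. After $T_0$ unit steps, group the steps into consecutive blocks. For a block, let $s,w,e$ be the initial values, $\bar\alpha=\sum\alpha_k$ and $\bar e=\sum\alpha_ke_k/\bar\alpha$. Suppose that in every block:*

- *each step satisfies the hypotheses of Lemma B.1;*
- *$|\mu|\le1$ at both ends;*
- *$\bar\alpha\le\varepsilon_0s$ and $\bar e=e+o(w)$.*

*Then $\mathrm{Lip}(Q_i)=o(sw)$ at the end of each block, uniformly in the number of blocks.*

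*Proof.* Let a block lead from $f$ to $f'$, and write $e'=e(f')$. By Lemmas A.1 and B.1,
$$f'=\mathrm{ST}(f+\bar\alpha\langle\varphi,r^*+\bar e\rangle,\bar\alpha\lambda),\qquad Q_i'=Q_i+\bar\alpha\sigma_i\langle\varphi,\bar e\rangle.$$
By Lemma A.3, $E\lesssim w^2$ at both ends, so Lemma A.2 applies.

Let $Y=z'-z$. By (7), $DY=e-e'+o(w)$. As $v$ is bounded at both ends, $\langle\varphi(u_i),DY\rangle=o(w)$. As $Y$ is supported within $O(w)$ of the spikes,
$$DY=\sum_i\varphi(u_i)\int_{U_i}Y\,d\tau+O(w^{1+d/2}\|Y\|).$$
Since $G\succeq b\,\mathrm{Id}$, these facts give $\|e-e'\|\lesssim w^{1+d/2}\|Y\|+o(w)$. Using $sw^{d+2}=1$,
$$-2\bar\alpha\langle e',\bar e\rangle\le\bar\alpha\big(\|e-e'\|^2-\|e\|^2+o(w^2)\big)\le C\varepsilon_0\|Y\|^2-\bar\alpha\|e\|^2+\bar\alpha\,o(w^2).$$
If $C\varepsilon_0\le1$, Lemma A.2 yields $\|z'\|^2-\|z\|^2+\bar\alpha\|e\|^2\le\bar\alpha\,o(w^2)$.

Sum over the blocks, starting from (10) at time $T_0$. With $s,w$ now the final values, $\sum\bar\alpha\|e\|^2=o(sw^2)$, and so $\sum\bar\alpha\|\bar e\|^2=o(sw^2)$. By Cauchy–Schwarz, $\sum\bar\alpha\|\bar e\|=o(sw)$. Up to a constant, this bounds the total increase of $\mathrm{Lip}(Q_i)$. ∎

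### B.2 Proof of Theorem 4.1

Fix $\gamma$ such that $\gamma\Lambda\le\frac12$ on $\mathcal X_b$. Then choose, in this order, $J_0$ large, $\chi$ small, $T_0$ large and $c_1$ small. We take $\iota=\chi$ and consider the cycles for which $h\le c_1\varepsilon w$. Within a cycle, $w_t$ changes by a factor at most 2. Note that
$$\chi w\lesssim\varepsilon\le\chi,\qquad\kappa\varepsilon^2\le\chi^2w^2,\qquad\varepsilon\nu\lesssim\chi w^2. \tag{18}$$

We show by induction that each cycle starts from a $\frac\chi2$-parabolic state with $|\mu|\le\chi$. For the first cycle, this was proved in Appendix A.2. Within a cycle, we show step by step that the state is $\chi$-parabolic and that
$$\min_i\mu_i\ge-C\chi,\qquad|\mu|\le C(\varepsilon^2/w^2+\chi). \tag{19}$$
By (18), these bounds imply (H) for a short step. The constants below come from Lemma B.1 and do not depend on the constant in (19).

**Short steps.** The matrix $\mathrm{Id}-\gamma GA$ is self-adjoint for $\langle\cdot,A\cdot\rangle$, with spectrum in $[\frac12,1-c]$. Along consecutive short steps, (15) therefore gives
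$$|\mu^{(k)}|\lesssim(1-c/2)^k|\mu^{(0)}|+\nu+h/w. \tag{20}$$
Since $G_{ii}=1$ and $|G_{ij}|\le\kappa$ for $i\neq j$, (15) also reads
$$\mu_i'=(1-\gamma A_i+O(\chi))\mu_i+O\big((\kappa+\nu)|\mu|+\nu+h/w\big).$$
The coefficient of $\mu_i$ lies in $[0,1-c]$, because $c\le A_i\le\Lambda$. If $|\mu^{(0)}|\lesssim\varepsilon^2/w^2+\chi$, the error term is $O(\chi)$ by (18) and (20). Hence
$$\mu_i^{(k)}\ge\min(0,\mu_i^{(0)})-O(\chi). \tag{21}$$
For $J_0$ large, $J$ short steps end with $|\mu|\lesssim\nu+h/w$. In particular, $|\mu|\le\chi$.

**The long step.** It starts with $|\mu|\lesssim\nu+h/w$, so (H) holds. By (13), (16), (18) and $h/w\le\chi\varepsilon$,
$$M_j(f')-M_j(f)=\big(\tfrac{dp}4M_j+O(\chi)\big)\varepsilon^2+O(\chi w^2).$$
Then (14) and (18) give
$$\mu_i'=\big(\tfrac{dp}4M_i+O(\chi)\big)\varepsilon^2/w^2+O(\chi).$$
The leading term is positive, so (19) holds. By (20) and (21), it persists through the last $J$ short steps.

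**Shape.** After each step, the state is $O(\chi)$-parabolic. Lemma A.3(c) and (19) improve the mass error to $O(\chi^2+w)\le\chi/2$. The ratio $\mathrm{Lip}(Q_i)/(sw)$ grows by $O(w)$ in a short step and by $O(\chi^2)$ in the long step. It thus stays below $\chi$, which closes the induction within the cycle.

Now treat each cycle as a block. We have $\bar\alpha/s\le\varepsilon+O(Jw^2)\le\varepsilon_0$. The values $e_k$ used up to and including the long step satisfy $\|e_k-e\|\lesssim Jw^2$. Each later step has weight $O(w^2/\varepsilon)$ in $\bar e$, and satisfies $\|e_k-e\|\lesssim w^2|\mu^{(k)}|+w$. By (20),
$$\|\bar e-e\|\lesssim Jw^2+\frac{w^2}\varepsilon(\varepsilon^2+Jw)=o(w).$$
Lemma B.2 gives $\mathrm{Lip}(Q_i)\le\frac\chi2sw$ at the end of the cycle. This closes the induction over cycles.

**Depth.** At time $T_0$ and at the end of each cycle, $E\le Cw^2$ by Lemma A.3. Stop at the first such time with $Cw^2\le\delta$. All cycles used have $w^2\gtrsim\delta$, so the hypothesis on the grid ensures $h\le c_1\varepsilon w$.

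Each cycle multiplies $s$ by at least $1+\varepsilon$. Halving $w$ thus takes $O(1+\sqrt\kappa/w)$ cycles. In total there are $O(\log(1/\delta)+\sqrt{\kappa/\delta})$ cycles, each of $O(\log(1/\delta))$ steps. ∎

### B.3 Proof of Theorem 4.2

Constants may now depend on $x$, and we take $\kappa=\kappa_{\max}$. We may assume that $h$ is smaller than a constant, since otherwise unit steps satisfy the bound.

**The steering map.** Let $\Lambda_1,\dots,\Lambda_K>0$ be the eigenvalues of $GA$, and let $\mu^\circ=\frac{dp}4GM$. Since $(GA)^kG=G(AG)^k$, Condition (4) says that $\mu^\circ$ is cyclic for $GA$. So the $\Lambda_k$ are distinct, and the coordinates $\mu^\circ_{[k]}$ of $\mu^\circ$ in an eigenbasis are nonzero. For $\boldsymbol\gamma\in\mathbb R^K$, define
$$\Psi(\boldsymbol\gamma)=\prod_{k=1}^K(\mathrm{Id}-\gamma_kGA)\,\mu^\circ.$$
This map vanishes at $\boldsymbol\gamma^*=(1/\Lambda_k)_k$. In the eigenbasis, its Jacobian at this point is diagonal, with entries
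$$-\Lambda_k\mu^\circ_{[k]}\prod_{j\ne k}(1-\Lambda_k/\Lambda_j)\ne0.$$
By Brouwer's theorem, there are a closed ball $\mathcal B\subset(0,\infty)^K$ around $\boldsymbol\gamma^*$ and $c_0>0$ such that every continuous map within $c_0$ of $\Psi$ on $\mathcal B$ has a zero.

Choose $\chi$ such that $\chi^2\mu^\circ$ and its images under all partial products have norm at most $\delta_0/4$, for all $\boldsymbol\gamma\in\mathcal B$. Then choose $\iota$ small compared with $\chi^2$, then $T_0$ large, and finally $c_1$ small. Call a state *primed* if it is $\frac\iota2$-parabolic and $\mu=\chi^2\mu^\circ+O(\iota)$.

**Priming.** After $T_0$ unit steps, take $J$ short steps as in Appendix B.2. As $h$ is small, we may assume $h\le\iota w^2$ at this stage. Then (20) gives $|\mu|\lesssim\iota w$. Now take one step with $\xi=\chi w$. By (13), (14) and (16),
$$\mu'=\chi^2\mu^\circ+O(\iota).$$
The masses and $\mathrm{Lip}(Q_i)/(sw)$ have changed by $o(1)$, so the state is primed. These $J+1$ steps form a block with $\bar e=e+O(Jw^2)$.

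**One cycle.** Start from a primed state with $h\le c_1w$. Take $K$ short steps with parameters $\boldsymbol\gamma\in\mathcal B$. They change the masses and $\mathrm{Lip}(Q_i)/(sw)$ by $O(w)$. By (15), $|\mu|$ stays below $\delta_0/2$, so (H) holds throughout. They end with
$$\mu=\chi^2\Psi(\boldsymbol\gamma)+O(\iota).$$
Next take one step with $\xi=\iota$. By (13) and (16), it changes the masses by $-\iota\chi^2A\Psi(\boldsymbol\gamma)+O(\iota^2)$. Let primes denote values after this step. Applying (8) before and after it, and using $w\le\iota$,
$$R(\boldsymbol\gamma):=w'^2\,(v'+\bar q-\chi^2\mu^\circ)=-\iota\chi^2GA\,\Psi(\boldsymbol\gamma)+O(\iota^2).$$
The map $R$ is continuous, because the iterates depend continuously on the steps. Moreover, $-(\iota\chi^2GA)^{-1}R$ is within $O(\iota/\chi^2)\le c_0$ of $\Psi$. So $R$ has a zero in $\mathcal B$, which we take as $\boldsymbol\gamma$.

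For this choice, $v'=\chi^2\mu^\circ-\bar q$ exactly. Lemma A.3(c) and (d) then give a mass error $O(w)$ and $\mu'=\chi^2\mu^\circ+O(\iota)$. These constants do not depend on the previous cycles. The cycle is a block with $\bar\alpha\le2\iota s$ and $\bar e=e+O(w^2)$, so Lemma B.2 restores $\mathrm{Lip}(Q_i)\le\frac\iota2sw$. The new state is primed.

**Conclusion.** Each cycle has $K+1$ steps and multiplies $s$ by at least $1+\iota$. All its iterates have $|\mu|\le1$, so $E_t\lesssim w_t^2\lesssim e^{-ct}$ by Lemma A.3. We run cycles as long as $h\le c_1w$. If this condition ever fails, then $E_t\lesssim h^2$, and we continue with unit steps, which do not increase $F$. ∎
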